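\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\mt}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Rt}{\mathrm{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Dif}{\mathrm{D}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{Tr}

\title{Distortion of Least Square Error Precoders under Replica Symmetry:
A Short Proof for Unitarily Invariant Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sedaghat, Bereyhi and M\"uller used the replica method to derive the asymptotic
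distortion of Least Square Error (LSE) precoders under Replica Symmetry (RS).
This paper proves their formula for every closed signal set and every unitarily
invariant channel with a bounded, convergent spectrum. We take RS in its
probabilistic form, as concentration of the correlations of two Gibbs samples,
together with explicit regularity conditions on the limits. The proof removes
one antenna and one eigenmode by a plane rotation. One Gaussian integral gives
their joint law, and a change of sign shows that this law factorizes. No
analytic continuation, spherical integral or message passing algorithm is used.
For convex signal sets with positive regularization, such as the peak power
constraint, we prove the formula without assuming RS or the regularity
conditions. Replica symmetry breaking is not treated.
\end{abstract}

\section{Introduction}
The hardware of a massive Multiple-Input Multiple-Output (MIMO) base station
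confines the signal of each antenna to a set $\X$, for example a disc, a circle
or a finite constellation. The LSE precoder of Sedaghat, Bereyhi and M\"uller
\cite{SBM} minimizes the regularized distortion at the users under this
constraint. Their main result \cite[Proposition~1]{SBM} states that, under RS,
the large-system distortion is determined by two scalar fixed-point equations
involving the $\Rt$-transform of the channel.

The derivation in \cite{SBM}, later extended in \cite{GLSE}, computes integer
moments of a partition function. It needs the asymptotics of spherical integrals
\cite{GM}, contour integrals and saddle-point calculations from \cite{MGM,ZMMM},
and an unproved continuation to zero replicas. We know of no rigorous version
for a general set $\X$.

Rigorous results exist for related real-valued models. For Gaussian channels
with a peak constraint, the convex Gaussian min-max theorem applies \cite{Ma}.
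For convex regression with a rotationally invariant matrix, the closest results
are those of Gerbelot, Abbara and Krzakala \cite{GAK}, Li and Sur \cite{LS}, and
Tan, Yang and Rush \cite{TYR}. They invoke the state evolution theorem for vector
approximate message passing and then show that the iterates approach the
minimizer. For orthogonally invariant spin glasses, RS formulas have been proved
at high temperature by conditioning on such iterates \cite{FW}, and under rapid
mixing by a mean-field limit of the Langevin dynamics \cite{FMWW}. The preprint
\cite{OAI}, which we know only from its abstract, gives a variational formula
for the Ising pressure at all temperatures.

\subsection*{Contributions and Organization}
We prove the RS formula by a single cavity step. Let $\mt V$ be the Haar matrix
that diagonalizes the channel Gramian, and delete one row and one column of it.
The two freed variables, an antenna signal $\xi$ and an eigenmode amplitude
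$\eta$, interact only through a term $a|\xi-\eta|^2$. The sign of an eigenvector
is arbitrary, so $a=0$. Since $\mt V$ preserves inner products, the two
remaining scalar problems have matching moments, and this gives the fixed-point
equations. The argument involves no iteration and needs no convexity or
smoothness of $\X$. It quotes only textbook analysis and probability.

Like the result in \cite{SBM}, our Proposition~\ref{prop:main} is conditional on
RS. In \cite{SBM}, RS is a postulate on a formal saddle point. Here the same
structure is imposed on the correlation matrix of actual Gibbs samples, and
replica continuity is dropped. Proposition~\ref{prop:convex} removes the
assumption for convex $\X$ and positive regularization.

Several ingredients are known. Gaussian cavity fields, and pairs of scalar
problems with matched moments, appear heuristically in the work of Opper and
Winther \cite{OW1,OW2}. The decomposition of the Haar measure is classical
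\cite{DS}. The Gaussian law of random projections goes back to Sudakov and to
Diaconis and Freedman \cite{DF}, and it is used for cavity fields in
\cite{Tal,WT}. Contiguity between Gibbs and cavity measures is used in
\cite{MRS}. That log-concavity implies RS is the idea behind \cite{ST}. What we
add is the joint removal of an antenna and an eigenmode, closed by the sign
argument.

Section~\ref{sec:model} describes the model and Section~\ref{sec:large} contains
the main argument. Section~\ref{sec:special} treats convex sets, and
Section~\ref{sec:conc} concludes. The remaining proofs are in the appendices.

\subsection*{Notation}
The symbols $^*$ and $^\dagger$ denote conjugation and conjugate transposition,
and $\Dif z$ is the law $\CN(0,1)$. For $\bm a,\bm b\in\mathbb C^N$, the
normalized Gram matrix is
$\Gr(\bm a,\bm b)=N^{-1}\sum_j(a_j,b_j)^{\sf T}(a_j^*,b_j^*)$. Constants $C$ do
not depend on $N$. For random quantities, $o(\cdot)$ is meant in probability.

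\section{System Model and Problem Statement}\label{sec:model}
A base station with $N$ antennas serves $K$ users, where
$N/K\to\alpha\in(0,\infty)$. The data vector
$\bm u\sim\CN(\bm0,\sigma_u^2\mt I_K)$ is independent of the channel
$\mt H\in\mathbb C^{K\times N}$. Let $\X\subseteq\mathbb C$ be closed with at
least two points, let $\lambda\ge0$, and put $\sigma^2=\gamma\sigma_u^2>0$. The
precoded vector and its asymptotic distortion are
\begin{equation}
\bm v\in\argmin_{\bm x\in\X^N}\|\mt H\bm x-\sqrt\gamma\,\bm u\|^2
+\lambda\|\bm x\|^2,\qquad
D=\lim_{K\uparrow\infty}\frac1K\E\|\mt H\bm v-\sqrt\gamma\,\bm u\|^2 .
\end{equation}
A minimizer exists if $\lambda>0$ or $\X$ is bounded. Otherwise its existence is
part of the model.

We assume that the law of $\mt R=\mt H^\dagger\mt H$ is invariant under unitary
conjugation, as the spherical integral in \cite{SBM} also requires. The
eigenvalues of $\mt R$ lie in a fixed interval $[r_-,r_+]\subset[0,\infty)$.
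Their empirical law converges almost surely to a deterministic law $F$ with mean
$\bar r>0$.

On $(-r_-,\infty)$, the function $G(\omega)=\int(r+\omega)^{-1}\dif F$ decreases
from a value $\chi_*\in(0,\infty]$ to zero. If $\alpha>1$, then $F$ has an atom
at zero and $\chi_*=\infty$. The $\Rt$-transform is defined by
\begin{equation}\label{eq:R}
\chi=G(\omega),\qquad
\rho=\Rt(-\chi)=\frac1\chi-\omega=\frac1\chi\int\frac{r\,\dif F}{r+\omega}
\in(0,r_+].
\end{equation}
It extends analytically to $\chi=0$, with $\Rt(0)=\bar r$. For $q\ge0$ and
$0\le\chi<\chi_*$, set
\begin{align}
f&=\sqrt{(q-\chi\sigma^2)\Rt'(-\chi)+\sigma^2\Rt(-\chi)},\qquad
{\sf x}(z)=\argmin_{x\in\X}\Big|z-\frac{\Rt(-\chi)+\lambda}{f}\,x\Big|,
\label{eq:f}\\
D_{\rm RS}&=\sigma^2+\alpha\frac{\partial}{\partial\chi}
\big[(q-\chi\sigma^2)\chi\Rt(-\chi)\big]
=\sigma^2+\alpha\,(\rho q-\chi f^2-\sigma^2\chi\rho).\label{eq:D}
\end{align}
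The claim of \cite[Proposition~1]{SBM} is that, under RS, $D=D_{\rm RS}$ with
\begin{equation}\label{eq:fp}
\chi=\frac1f\,\Re\int{\sf x}(z)z^*\,\Dif z,\qquad q=\int|{\sf x}(z)|^2\,\Dif z .
\end{equation}

We need a second form of $f$. Let $A=\int(r+\omega)^{-2}\dif F$ and
$B=\int r(r+\omega)^{-2}\dif F=\chi-\omega A$. Differentiating \eqref{eq:R}
gives $\Rt'(-\chi)=\chi^{-2}-A^{-1}$, and hence
\begin{equation}\label{eq:f2}
f^2=\frac q{\chi^2}-\frac{q-\sigma^2B}{A}.
\end{equation}
Since $A\ge\chi^2$ and $B>0$, we have $f>0$. At $\chi=0$ we have
$f^2\ge\sigma^2\bar r$. The minimizer ${\sf x}(z)$ is unique for almost every
$z$, because the convex function $|z|^2-\mathrm{dist}(z,\X)^2$ is differentiable
almost everywhere.

\section{Large-system Analysis by a Cavity Step}\label{sec:large}
Write $\mt R=\mt V^\dagger\mt\Lambda\mt V$, where $\mt V$ is Haar distributed
and $\mt\Lambda=\mathrm{diag}(r_1,\dots,r_N)$ lists the eigenvalues in uniformly
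random order. Given $\mt H$, the vector $\sqrt\gamma\,\mt H^\dagger\bm u$ has
law $\CN(\bm0,\sigma^2\mt R)$. We may therefore write it as $\mt V^\dagger\bm b$
with $\bm b=\sigma\mt\Lambda^{1/2}\bm w$, where $\bm w\sim\CN(\bm0,\mt I_N)$,
$\mt V$ and $\mt\Lambda$ are independent. The objective is then
$\gamma\|\bm u\|^2+g(\bm x)$, with
\begin{equation}
g(\bm x)=\En(\mt V\bm x)+\lambda\|\bm x\|^2,\qquad
\En(\bm y)=\bm y^\dagger\mt\Lambda\bm y-2\Re\{\bm b^\dagger\bm y\}
\ge-\sigma^2\|\bm w\|^2 .
\end{equation}

Fix a reference measure $\mu$ on $\X$ such that, for some $c_0>0$ and every
$\epsilon>0$,
\begin{equation}\label{eq:mu}
\int\e^{(c_0-\lambda)|x|^2}\dif\mu<\infty,\qquad
\mu\{x':|x'-x|\le\epsilon\}\ge\e^{-C_\epsilon(1+|x|^2)}\quad(x\in\X).
\end{equation}
The uniform measures on a disc, a circle or a finite set qualify, and so does
Lebesgue measure on $\mathbb C$ if $\lambda>0$. Every closed set carries such a
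measure: sum $8^{-k}\e^{-|x|^2}\delta_x$ over $k\ge1$ and over $x$ in a maximal
$2^{-k}$-separated subset of $\X$.

For $\beta\ge1$, let $\mu_\beta$ be the probability measure proportional to
$\e^{-\beta\lambda|x|^2}\mu$. Let $\av\cdot$ denote the average under the Gibbs
measure, which is proportional to $\e^{-\beta g}\mu^{\otimes N}$. Independent
samples $\bm x^1,\bm x^2$ of it are called replicas. A hat denotes a Gibbs mean,
as in $\hat{\bm x}=\av{\bm x}$.

\begin{assumption}[Replica Symmetry]\label{ass}
For an unbounded set of $\beta\ge1$, there are constants $q_\beta,\chi_\beta$
such that, as $N\uparrow\infty$,
\begin{equation}\label{eq:RS}
Q_{kl}=\frac1N(\bm x^k)^\dagger\bm x^l\longrightarrow
q_\beta+\frac{\chi_\beta}\beta\,\delta_{kl}\quad\text{in probability},
\qquad k,l\in\{1,2\}.
\end{equation}
Moreover, the following regularity conditions hold.
\begin{itemize}
\item[(a)] $(q_\beta,\chi_\beta)\to(q,\chi)$ as $\beta\uparrow\infty$, where
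$\chi<\chi_*$ and $q=\lim_N\E\|\bm v\|^2/N<\infty$.
\item[(b)] For each of these $\beta$, the squared last coordinate $|\hat x_N|^2$
is uniformly integrable in $N$.
\end{itemize}
\end{assumption}

Equation \eqref{eq:RS} is the structure of $\mt Q$ postulated in \cite{SBM}.
Condition (a) is also used there, when $\beta\uparrow\infty$ is taken inside
$\Rt(-\chi)$ and when $\lambda\alpha q$ is subtracted as the power penalty.
Condition (b) excludes a concentration of power on a vanishing fraction of the
antennas, and it is automatic for bounded $\X$. No relation between $q_\beta$,
$\chi_\beta$ and $F$ is assumed beyond $\chi<\chi_*$.

\begin{lemma}\label{lem:bounds}
For fixed $\beta$, all moments of $\|\bm x\|^2/N$ under $\E\av\cdot$ are bounded
in $N$. For $\beta>1$ and every realization of $(\mt V,\mt\Lambda,\bm w)$,
\begin{equation}\label{eq:cool}
0\le\av{g(\bm x)}-g(\bm v)\le\epsilon_\beta\,(N+\|\bm w\|^2+\|\bm v\|^2),
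\end{equation}
where $\epsilon_\beta\to0$ as $\beta\uparrow\infty$, and $\epsilon_\beta$
depends only on $\beta,\mu,\lambda,\sigma$ and $r_+$.
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:bounds}.

\subsection{Removing One Antenna and One Eigenmode}
Fix $\beta$ as in Assumption~\ref{ass}, with $\chi_\beta<\chi_*$. In this
subsection and the next, we write $q,\chi$ for $q_\beta,\chi_\beta$. Define
\begin{equation}
\bm y=\mt V\bm x,\quad\bm t=\mt\Lambda\bm y-\bm b,\quad
\bm s=\mt V^\dagger\bm t,\quad
\mt T=\beta\Gr(\bm y-\hat{\bm y},\bm t-\hat{\bm t}),\quad
\mt S=\Gr(\hat{\bm y},\hat{\bm t}).
\end{equation}
The matrix $\mt T$ depends on the replica, while $\mt S$ does not. Two
operations preserve the law of the model and leave $\mt T$ and $\mt S$
unchanged.
\begin{itemize}
\item \emph{Exchangeability.} We may permute the columns of $\mt V$, or its rows
together with the pairs $(r_j,b_j)$. Inside an expectation, a function of the
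last coordinate can thus be replaced by its average over all coordinates.
\item \emph{Sign flip.} We may negate $b_N$ and the last row of $\mt V$. This
fixes the Gibbs measure, $\bm x$ and $\bm s$, and it negates $y_N$ and $t_N$.
\end{itemize}

Let $\Gamma_N$ be the law of $(\mt T,x_N,y_N,s_N)$ under $\av\cdot$. It is a
random probability measure. By exchangeability and Lemma~\ref{lem:bounds}, these
four variables have bounded second moments. Every subsequence therefore has a
further one along which $(\Gamma_N,\mt S,r_N,b_N)$ converges in law, say to
$(\Gamma,\mt S,r,b)$. By the same bounds, $\hat x_N,\hat y_N,\hat s_N$ converge
jointly with it to the corresponding means of $\Gamma$. Exchangeability and the
law of large numbers show that, in the limit, $(r,b)$ is independent of
$(\mt T,\mt S)$, with $r\sim F$ and $b\sim\CN(0,\sigma^2r)$ given $r$. By
\eqref{eq:RS}, the limits satisfy $S_{11}=q$ and $T_{11}=\chi$.

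\begin{lemma}\label{lem:cavity}
The limit can be realized together with a random probability measure $\nu$ and a
pair $(\eta_0,\tau_0)$ whose law given $(\mt S,r,b)$ is $\CN(\bm0,\mt S)$, such
that the following holds. The measure $\Gamma$ is the law of
$(\mt T,\xi,\eta,\tau+\bar r(\xi-\eta))$ under the probability measure
proportional to
\begin{equation}\label{eq:tilt}
\e^{-\beta W}\,\nu(\dif\mt T)\,\mu_\beta(\dif\xi)\,
\CN\big((\eta_0,\tau_0),\mt T/\beta\big)(\dif\eta,\dif\tau),
\end{equation}
where $W=2\Re\{(\xi-\eta)^*\tau\}+\bar r|\xi-\eta|^2+r|\eta|^2-2\Re\{b^*\eta\}$.
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:cavity}.

\subsection{Decoupling by the Sign Flip}\label{sec:decouple}
By \eqref{eq:tilt}, the law of $\xi$ given $\mt T$ is equivalent to $\mu_\beta$,
so its variance is positive. Fatou's lemma gives
$\chi\ge\beta\,\E\Var_\Gamma(\xi)>0$. Since
$\bm t-\hat{\bm t}=\mt\Lambda(\bm y-\hat{\bm y})$, the matrix $\mt T$ is real.
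For the moment, define $\rho$ and $\omega$ as functions of $\mt T$, by
\begin{equation}
\rho=\frac{T_{12}}\chi,\quad\omega=\frac1\chi-\rho,\quad
\kappa=T_{22}-\rho^2\chi,\quad a=\bar r-\kappa-\rho,\quad
h=\rho\eta_0-\tau_0,\quad\tilde h=\omega\eta_0+\tau_0 .
\end{equation}
Under the Gaussian factor in \eqref{eq:tilt}, $\eta\sim\CN(\eta_0,\chi/\beta)$,
and $\tau\sim\CN(\rho\eta-h,\kappa/\beta)$ given $\eta$. Put $\delta=\xi-\eta$
and integrate over $\tau$. Given $\mt T$, the pair $(\xi,\eta)$ then has a
density proportional to $\e^{-\beta\Psi}$ with respect to
$\mu_\beta(\dif\xi)\dif\eta$, where
\begin{align}
\Psi&=\frac{|\eta-\eta_0|^2-|\eta_0|^2}\chi+2\Re\{\delta^*(\rho\eta-h)\}
+(\bar r-\kappa)|\delta|^2+r|\eta|^2-2\Re\{b^*\eta\}\nonumber\\
&=\big[\rho|\xi|^2-2\Re\{h^*\xi\}\big]
+\big[(r+\omega)|\eta|^2-2\Re\{(b+\tilde h)^*\eta\}\big]+a|\xi-\eta|^2 .
\label{eq:Psi}
\end{align}
Here we used $2\Re\{\delta^*\eta\}+|\delta|^2=|\xi|^2-|\eta|^2$ and
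$h+\tilde h=\eta_0/\chi$. We now identify the coefficients in \eqref{eq:Psi}.

\emph{Step 1: the coupling vanishes.} The density is integrable in $\eta$, so
$r+\omega+a>0$. Given $(\mt T,\xi)$, the mean of $\eta$ is
$(b+\tilde h+a\xi)/(r+\omega+a)$. Hence
\begin{equation}
a\,\Re\Cov_\Gamma(\xi,\eta\mid\mt T)
=\frac{a^2\Var_\Gamma(\xi\mid\mt T)}{r+\omega+a}\ge0 .
\end{equation}
The left side is a function of $(\Gamma,\mt T)$. The sign flip negates it and
preserves its law. It is therefore zero, and $a=0$ almost surely.

\emph{Step 2: the value of $\rho$.} Given $\mt T$, the variable $\eta$ is now
Gaussian under $\Gamma$, with variance $1/(\beta(r+\omega))$. For bounded
continuous $\phi\ge0$, exchangeability gives
\begin{align*}
\beta\,\E\av{\phi(\mt T)\,|y_N-\hat y_N|^2}&=\E\av{\phi(\mt T)\,T_{11}},\\
\beta\,\E\av{\phi(\mt T)\,(r_N-r_-)|y_N-\hat y_N|^2}
&=\E\av{\phi(\mt T)\,(T_{12}-r_-T_{11})}.
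\end{align*}
The right sides converge by Lemma~\ref{lem:bounds}. Apply Fatou's lemma on the
left, and recall that $r$ is independent of $\mt T$. Since $\phi$ is arbitrary,
almost surely
\begin{equation}\label{eq:fatou}
\int\frac{\dif F}{r+\omega}\le\chi,\qquad
1-(\omega+r_-)\int\frac{\dif F}{r+\omega}\le1-(\omega+r_-)\chi .
\end{equation}
If $\omega\le-r_-$, then $0<r+\omega\le r-r_-$ for $F$-almost every $r$, and the
first integral is at least $\chi_*>\chi$. Thus $\omega>-r_-$, and the two
inequalities give $G(\omega)=\chi$. So $\omega$ and $\rho=\Rt(-\chi)$ are the
constants in \eqref{eq:R}.

\emph{Step 3: the law of $h$.} Given $(\mt T,\xi,\eta)$, the mean of $\tau$
under \eqref{eq:tilt} is $\rho\eta-h-\kappa\delta$. Since $\bar r-\kappa=\rho$,
the mean of $\tau+\bar r\delta$ is $\rho\xi-h$. Hence, jointly in law,
\begin{equation}\label{eq:means}
\rho\hat x_N-\hat s_N\to h,\qquad\hat y_N\to\frac{b+\tilde h}{r+\omega},\qquad
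\omega\hat y_N+\hat t_N=(r_N+\omega)\hat y_N-b_N\to\tilde h .
\end{equation}
By the sign flip, $(\mt S,h,\tilde h)$ and $(\mt S,h,-\tilde h)$ have the same
law. Given $\mt S$, the Gaussian variables $h$ and $\tilde h$ are therefore
uncorrelated. Call their conditional variances $p$ and $\tilde p$. From
$h+\tilde h=\eta_0/\chi$ we get
\begin{equation}\label{eq:p}
p+\tilde p=q/\chi^2,\qquad\E[h^*\eta_0\mid\mt S]=\chi p .
\end{equation}
By exchangeability,
$\E|\omega\hat y_N+\hat t_N|^2=\E\|\omega\hat{\bm y}+\hat{\bm t}\|^2/N$, which
tends to $\E|\tilde h|^2$ because $\mt S$ is the covariance of
$(\eta_0,\tau_0)$. Together with \eqref{eq:means}, this makes
$|\omega\hat y_N+\hat t_N|^2$ uniformly integrable. The same follows for
$|\hat y_N|^2$, since $r_N+\omega\ge r_-+\omega>0$. We can thus pass to the
limit in $\E[\phi(\mt S)|\hat y_N|^2]=\E[\phi(\mt S)S_{11}]$, which gives
$\sigma^2B+\tilde pA=q$ almost surely. By \eqref{eq:f2} and \eqref{eq:p},
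$p=f^2$. Hence $h\sim\CN(0,f^2)$.

\subsection{Asymptotic Distortion under Replica Symmetry}
Let $m_\beta(z)$ be the mean of the probability measure proportional to
\begin{equation}\label{eq:scalar}
\exp\big(-\beta\big[(\lambda+\rho_\beta)|x|^2-2f_\beta\Re\{z^*x\}\big]\big)\,
\mu(\dif x),
\end{equation}
where $\rho_\beta,f_\beta$ are $\rho,f$ evaluated at $(q_\beta,\chi_\beta)$.
Section~\ref{sec:decouple} shows that
$(\rho_\beta\hat x_N-\hat s_N,\hat x_N)$ converges in law to
$(f_\beta z,m_\beta(z))$, with $z\sim\CN(0,1)$. On the other hand,
$\Gr(\hat{\bm x},\hat{\bm s})=\mt S$, because $\mt V$ is unitary.
Exchangeability and \eqref{eq:p} give $\E|\hat x_N|^2\to q_\beta$ and
$\E[(\rho_\beta\hat x_N-\hat s_N)^*\hat x_N]\to\chi_\beta f_\beta^2$. Both
integrands are uniformly integrable, by condition (b) and the Cauchy--Schwarz
inequality. Therefore
\begin{equation}\label{eq:fpbeta}
\chi_\beta=\frac1{f_\beta}\,\Re\int m_\beta(z)z^*\,\Dif z,\qquad
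q_\beta=\int|m_\beta(z)|^2\,\Dif z .
\end{equation}
Splitting $\bm y$ into its mean and its fluctuation, and using \eqref{eq:R},
\eqref{eq:means} and \eqref{eq:p}, we also find
\begin{align}
\frac1N\E\av{\En(\bm y)}&=\E\,\Re S_{12}-\E\,\Re\{b_N^*\hat y_N\}
+\frac1\beta\E\av{T_{12}}\nonumber\\
&\longrightarrow\rho_\beta q_\beta-\chi_\beta f_\beta^2
-\sigma^2\chi_\beta\rho_\beta+\frac{\chi_\beta\rho_\beta}\beta .
\label{eq:energy}
\end{align}
This limit does not depend on the subsequence, so it holds along the full
sequence. It remains to let $\beta\uparrow\infty$.

\begin{proposition}\label{prop:main}
Consider the model of Section~\ref{sec:model}, with any closed set $\X$ of at
least two points. Under Assumption~\ref{ass}, the pair $(q,\chi)$ solves
\eqref{eq:fp}, the limit $D$ exists, and
\begin{equation}
D=\gamma\sigma_u^2+\alpha\frac{\partial}{\partial\chi}
\big[(q-\chi\gamma\sigma_u^2)\chi\Rt(-\chi)\big].
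\end{equation}
\end{proposition}
\textbf{Proof.} Appendix~\ref{app:main} takes the limit in \eqref{eq:fpbeta} and
\eqref{eq:energy}.

\section{Special Forms with Convex Constraints}\label{sec:special}
RS can fail for nonconvex sets, as the lower bound for phase shift keying in
\cite{SBM} indicates. For convex sets it need not be assumed.

\begin{proposition}\label{prop:convex}
In the model of Section~\ref{sec:model}, let $\X$ be convex and $\lambda>0$.
Then \eqref{eq:fp} has a solution with $q\ge0$ and $0\le\chi<\chi_*$, and all
such solutions give the same $q$ and $D_{\rm RS}$. Moreover, $D=D_{\rm RS}$ and
$\E\|\bm v\|^2/N\to q$.
\end{proposition}
\textbf{Proof.} See Appendix~\ref{app:convex}.

As an example, let $\mt H$ have independent $\CN(0,1/N)$ entries, and let
$\lambda>0$. For large $r_+$, the event $\|\mt R\|\le r_+$ has probability
tending to one, and conditioning on it preserves unitary invariance. It does not
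change $D$, since the distortion is at most the objective at a constant vector,
whose second moment is $O(N^2)$. Here $\Rt(-\chi)=1/(\alpha(1+\chi))$, so
Proposition~\ref{prop:convex} gives
\begin{equation}
D=\alpha f^2=\frac{q+\sigma^2}{(1+\chi)^2}.
\end{equation}
For the peak power constraint $\X=\{x:|x|^2\le P\}$, put $c=f/(\lambda+\rho)$.
Then ${\sf x}(z)$ has the phase of $z$ and modulus $\min(c|z|,\sqrt P)$, and
\eqref{eq:fp} becomes
\begin{equation}
q=c^2\big(1-\e^{-P/c^2}\big),\qquad
\chi f=c\big(1-\e^{-P/c^2}\big)+\sqrt{\pi P}\,\mathrm Q\big(\sqrt{2P}/c\big),
\end{equation}
where $\mathrm Q$ is the Gaussian tail function. These are the equations
predicted in \cite{SBM}.

\section{Conclusions}\label{sec:conc}
For unitarily invariant channels with a bounded, convergent spectrum, the RS
formula of \cite{SBM} follows from Assumption~\ref{ass} by one cavity step and a
sign symmetry. For convex signal sets with $\lambda>0$, it holds without that
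assumption. We do not claim that RS holds for nonconvex sets. We have not proved
the one-step symmetry breaking formula of \cite{SBM}, or universality for
non-Gaussian independent entries.

\appendices
\section{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}
Let $L=N+\|\bm w\|^2$. The Gibbs measure is proportional to
$\e^{-\beta\En(\mt V\bm x)}\mu_\beta^{\otimes N}$. We have $\En\ge-CL$ and
$\int\En(\mt V\bm x)\,\dif\mu_\beta^{\otimes N}\le CL$. Bounding the normalizing
constant by Jensen's inequality and using \eqref{eq:mu}, we get
$\av{\e^{c_0\|\bm x\|^2}}\le\e^{CL}$. Markov's inequality gives the moment
bounds.

Next, let $L'=L+\|\bm v\|^2$, $\Delta=g-g(\bm v)$ and
$Z_\beta=\int\e^{-\beta\Delta}\dif\mu^{\otimes N}$. The following constants do
not depend on $\beta$. By \eqref{eq:mu}, $\log Z_1\le CL'$. If
$|x_i-v_i|\le\epsilon\le1$ for all $i$, then $\Delta\le C\epsilon L'$, so
$\log Z_\beta\ge-(C\beta\epsilon+C_\epsilon)L'$. Jensen's inequality gives
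\[
(\beta-1)\av\Delta\le\log\av{\e^{(\beta-1)\Delta}}=\log\frac{Z_1}{Z_\beta}
\le(C+C\beta\epsilon+C_\epsilon)L' .
\]
Divide by $\beta-1$ and minimize over $\epsilon$ to obtain \eqref{eq:cool}.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cavity}}\label{app:cavity}
\emph{The rotation.} Write the last column of $\mt V$ as
$d\bm\theta+c\bm e_N$, where $d=\sqrt{1-|c|^2}$ and $\bm\theta$ is a uniform
unit vector orthogonal to $\bm e_N$. Then $c=o(1)$ and
$\bm\theta^\dagger\mt\Lambda\bm\theta=\bar r+o(1)$. Let $\mt U$ be the unitary
matrix that fixes the vectors orthogonal to $\bm\theta$ and $\bm e_N$, and
satisfies
\[
\mt U\bm e_N=d\bm\theta+c\bm e_N,\qquad\mt U\bm\theta=-c^*\bm\theta+d\bm e_N .
\]
Then $\mt V=\mt U(\mt V_0\oplus1)$. By right invariance of the Haar measure,
$\mt V_0$ is Haar distributed and independent of $(\bm\theta,c)$. Put
\[
\bm y^0=(\mt V_0\oplus0)\bm x,\quad\bm t^0=\mt\Lambda\bm y^0-\bm b,\quad
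\xi=x_N,\quad\eta=\bm\theta^\dagger\bm y^0,\quad\tau=\bm\theta^\dagger\bm t^0 .
\]
With $\delta_N=d\xi-(1+c^*)\eta$, we have the exact identities
\begin{gather}
\bm y=\bm y^0+\delta_N\bm\theta+y_N\bm e_N,\quad y_N=c\xi+d\eta,\quad
s_N=d(\tau+\delta_N\bm\theta^\dagger\mt\Lambda\bm\theta)+c^*(r_Ny_N-b_N),
\label{eq:exact}\\
W_N=\En(\bm y)-\En(\bm y^0)=2\Re\{\delta_N^*\tau\}
+\bm\theta^\dagger\mt\Lambda\bm\theta\,|\delta_N|^2+r_N|y_N|^2
-2\Re\{b_N^*y_N\}.\label{eq:WN}
\end{gather}
Thus $(x_N,y_N,s_N)$ is an affine function of $(\xi,\eta,\tau)$. Its
coefficients tend to those of the invertible map
$(\xi,\eta,\tau)\mapsto(\xi,\eta,\tau+\bar r(\xi-\eta))$.

\emph{The cavity measure inherits RS.} Let $\av\cdot_0$ be the average under the
probability measure proportional to
$\e^{-\beta\En(\bm y^0)}\mu_\beta^{\otimes N}$. It does not involve
$(\bm\theta,c)$, and under it $\xi\sim\mu_\beta$ is independent of $\bm y^0$.
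The moment bounds of Lemma~\ref{lem:bounds} hold for it, with the same proof.
Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of
$(\mt V,\mt\Lambda,\bm w)$ and two replicas drawn from $\av\cdot$ and
$\av\cdot_0$, respectively.

Under $\mathbb P_0$, the triple $(\xi,\eta,\tau)$ has bounded second moments, as
one sees by averaging over $\bm\theta$ first. Under $\mathbb P$ it is tight,
because $(x_N,y_N,s_N)$ is. Hence $W_N$ is tight under both laws. For
$Z=\av{\e^{-\beta W_N}}_0$ and any $M>0$,
\[
Z\ge\e^{-\beta M}\av{\mathbf 1\{|W_N|\le M\}}_0,\qquad
Z^{-1}=\av{\e^{\beta W_N}}\ge\e^{-\beta M}\av{\mathbf 1\{|W_N|\le M\}},
\]
so $\log Z$ is tight. The log-likelihood ratio
$\log(\dif\mathbb P/\dif\mathbb P_0)=-\beta(W_N^1+W_N^2)-2\log Z$ is then tight
under both laws. Consequently, a sequence of events has vanishing probability
under $\mathbb P$ if and only if it does under $\mathbb P_0$.

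By the moment bounds, \eqref{eq:RS} holds in $L^2(\mathbb P)$. Averaging it over
one or both replicas gives
$(\bm x^1-\hat{\bm x})^\dagger(\bm x^2-\hat{\bm x})/N\to0$ under $\mathbb P$.
This also holds under $\mathbb P_0$, and then in $L^2(\mathbb P_0)$. Applying
$\av\cdot_0$ yields $\|\av{\bm x}_0-\hat{\bm x}\|^2=o(N)$. Since
$\E\av{\|\bm y-\bm y^0\|^2}_0\le C$ by \eqref{eq:exact}, the vectors
$\av{\bm y^0}_0$ and $\tilde{\bm y}=\bm y^0-\av{\bm y^0}_0$ lie within
$o(\sqrt N)$ of $\hat{\bm y}$ and $\bm y-\hat{\bm y}$. Hence
\[
\mt T_0=\beta\Gr(\tilde{\bm y},\mt\Lambda\tilde{\bm y})=\mt T+o(1),\qquad
\mt S_0=\Gr(\av{\bm y^0}_0,\av{\bm t^0}_0)=\mt S+o(1).
\]
Also, $\mt C=\av{\tilde{\bm y}\tilde{\bm y}^\dagger}_0$ satisfies
$\tr\mt C^2=\av{|(\tilde{\bm y}^1)^\dagger\tilde{\bm y}^2|^2}_0=o(N^2)$. So for
$k=0,1,2$,
\begin{equation}\label{eq:orth}
\av{|(\tilde{\bm y}^1)^\dagger\mt\Lambda^k\tilde{\bm y}^2|^2}_0
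=\tr(\mt C\mt\Lambda^k\mt C\mt\Lambda^k)\le r_+^{2k}\tr\mt C^2=o(N^2).
\end{equation}

\emph{Gaussian projections.} Let $(\eta_0,\tau_0)=\av{(\eta,\tau)}_0$ and
$\bm\zeta=(\eta-\eta_0,\tau-\tau_0)
=(\bm\theta^\dagger\tilde{\bm y},\bm\theta^\dagger\mt\Lambda\tilde{\bm y})$. Up
to a scalar factor $1+o(1)$, the first $N-1$ entries of $\bm\theta$ are
independent $\CN(0,1/N)$ variables. Given $(\mt V_0,\mt\Lambda,\bm w)$, the pair
$(\eta_0,\tau_0)$ is thus asymptotically $\CN(\bm0,\mt S_0)$. Given also two
replicas from $\av\cdot_0$, the pair $(\bm\zeta^1,\bm\zeta^2)$ is asymptotically
Gaussian. Its covariance has diagonal blocks $\mt T_0^1/\beta$ and
$\mt T_0^2/\beta$, and its off-diagonal blocks vanish by \eqref{eq:orth}. For a
real bounded Lipschitz function $\phi$, put
\[
Y=\phi(\mt T_0,\xi,\bm\zeta)
-\int\phi(\mt T_0,\xi,\bm\zeta')\,\CN(\bm0,\mt T_0/\beta)(\dif\bm\zeta').
\]
Averaging over $\bm\theta$ first gives $\E[\av Y_0^2]=\E\av{Y^1Y^2}_0\to0$,
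where the superscripts label replicas.

\emph{The limit.} Pass to a further subsequence along which $Z$,
$(\eta_0,\tau_0)$ and the law of $\mt T_0$ under $\av\cdot_0$ converge jointly
with $(\Gamma_N,\mt S,r_N,b_N)$. Let $\nu$ be the limit of that law. By the
previous paragraph, the law of $(\mt T,\xi,\eta,\tau)$ under $\av\cdot_0$ tends
to the measure in \eqref{eq:tilt} without the factor $\e^{-\beta W}$. By
\eqref{eq:WN}, the coefficients of the quadratic polynomial $W_N$ tend to those
of $W$. For continuous compactly supported $\phi(\mt T,\xi,\eta,\tau)$, we can
therefore pass to the limit in $Z\av\phi=\av{\phi\,\e^{-\beta W_N}}_0$. The
limit of $Z$ lies in $(0,\infty)$, and the lemma follows from \eqref{eq:exact}.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
By condition (a), $\chi_\beta<\chi_*$ for large $\beta$, and
$\rho_\beta\to\rho>0$ and $f_\beta\to f>0$. The measure \eqref{eq:scalar} is the
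Gibbs measure for $N=1$, $\mt V=1$, $\mt\Lambda=\rho_\beta$ and $b=f_\beta z$.
By \eqref{eq:cool}, the mean of $|x-f_\beta z/(\lambda+\rho_\beta)|^2$ under it
exceeds the minimum over $\X$ by at most $C\epsilon_\beta(1+|z|^2)$. Hence
$|m_\beta(z)|\le C(1+|z|)$ for large $\beta$, and $m_\beta(z)\to{\sf x}(z)$
wherever ${\sf x}(z)$ is unique. Dominated convergence turns \eqref{eq:fpbeta}
into \eqref{eq:fp}.

By \eqref{eq:cool} and condition (a), $\E g(\bm v)/N$ is within
$C\epsilon_\beta$ of $\E\av{g}/N$. Let $N\uparrow\infty$, using \eqref{eq:RS}
and \eqref{eq:energy}, and then let $\beta\uparrow\infty$. This gives
\[
\E g(\bm v)/N\to\rho q-\chi f^2-\sigma^2\chi\rho+\lambda q .
\]
Finally, $\|\mt H\bm v-\sqrt\gamma\,\bm u\|^2
=\gamma\|\bm u\|^2+g(\bm v)-\lambda\|\bm v\|^2$ and $\E\|\bm v\|^2/N\to q$. So
$D$ exists and equals \eqref{eq:D}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:convex}}\label{app:convex}
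We use two standard inequalities, valid for smooth real functions $\phi$.
\begin{itemize}
\item \emph{Brascamp--Lieb} \cite{BL}. Let a probability measure on a convex
subset of $\mathbb R^n$ have density proportional to $\e^{-U}$ within its affine
hull, where $U$ is quadratic with Hessian $\mt M\succ0$. Then
$\Var\phi\le\E[\nabla\phi^{\sf T}\mt M^{-1}\nabla\phi]$.
\item \emph{Poincar\'e}, for the Gaussian measure and the unitary group
\cite{MM}. With the gradient taken in the metric
$N\|\dif\mt V\|_F^2+\|\dif\bm w\|^2$, one has
$\Var\phi(\mt V,\bm w)\le C\,\E\|\nabla\phi\|^2$ for a universal $C$.
\end{itemize}

\emph{RS holds along subsequences.} Comparison with a constant vector gives
$\|\bm v\|^2+|g(\bm v)|\le C(N+\|\bm w\|^2)$. By bounded convergence, we may
condition on the spectrum and treat it as deterministic. The order of the
eigenvalues does not affect the law of $g$. Let $\mu$ be Lebesgue measure on
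$\X$ within its affine hull. Shrinking a fixed relative ball of $\X$ towards $x$
verifies \eqref{eq:mu}.

Fix $\beta$. The Brascamp--Lieb inequality bounds the Gibbs variance of $\phi$
by $\av{\|\nabla\phi\|^2}/(2\beta\lambda)$, also for functions of two replicas.
So each $Q_{kl}$ has expected Gibbs variance $O(1/N)$. Applied to the coordinate
functions, it also gives
\begin{equation}\label{eq:BL}
\beta\av{\|\bm x-\hat{\bm x}\|^2}\le\tr(\mt R+\lambda\mt I_N)^{-1}.
\end{equation}

Let a dot denote the derivative along a unit direction in $(\mt V,\bm w)$. Put
$\ell^2=1+(\|\bm w\|^2+\av{\|\bm x\|^2})/N$, whose moments are bounded. Then
$\av{\|\nabla_{\bm x}\dot g\|^2}\le C\ell^2$. The derivative of
$\av{\phi(\bm x)}$ is $-\beta\Cov(\phi,\dot g)$. By Cauchy--Schwarz and
Brascamp--Lieb, its modulus is at most $C\ell\av{\|\nabla\phi\|^2}^{1/2}$. So the
derivative of $\hat{\bm x}$ has norm at most $C\ell$, and those of
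$\av{Q_{11}}$ and $\av{Q_{12}}=\|\hat{\bm x}\|^2/N$ are at most
$C\ell^2/\sqrt N$. By the Poincar\'e inequality, these two averages have
variance $O(1/N)$. The same inequality gives
\[
\E|\hat x_N|^4\le(\E|\hat x_N|^2)^2+C\,\E[\ell^2|\hat x_N|^2]
\le C+C(\E|\hat x_N|^4)^{1/2},
\]
so $\E|\hat x_N|^4\le C$, and condition (b) holds.

From any subsequence of $N$, extract a further one along which
$\E\|\bm v\|^2/N$ tends to some $q$, and $\E\av{Q_{kl}}$ converges for every
integer $\beta$. Then \eqref{eq:RS} holds. Strong convexity gives
$\lambda\|\hat{\bm x}-\bm v\|^2\le\av g-g(\bm v)$, so $q_\beta\to q$ by
\eqref{eq:cool}. By \eqref{eq:BL}, $\chi_\beta\le G(\lambda)<\chi_*$, so
condition (a) holds along a subsequence of $\beta$. The proof of
Proposition~\ref{prop:main} applies unchanged along subsequences of $N$. Hence
\eqref{eq:fp} has a solution, and every limit point of the power and the
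distortion comes from a solution.

\emph{All solutions agree.} We couple two solutions. The coupling resembles the
comparison of two message passing iterates in \cite{LS}. Write
$(X,Y)=\Re\,\E[X^*Y]$ and $\|X\|^2=(X,X)$. Given a solution, let
$z\sim\CN(0,1)$, $h=fz$ and $x={\sf x}(z)$. Thus $x$ is the projection of
$h/(\lambda+\rho)$ onto $\X$. This projection is firmly nonexpansive and not
constant, so
$\chi f^2=(h,x-{\sf x}(0))\ge(\lambda+\rho)\|x-{\sf x}(0)\|^2>0$. By
Cauchy--Schwarz, $\tilde f^2=q/\chi^2-f^2$ is nonnegative. Take $(r,b)$ as in
Section~\ref{sec:large} and an independent $\tilde z\sim\CN(0,1)$, and put
\[
\tilde h=\tilde f\tilde z,\qquad y=\frac{b+\tilde h}{r+\omega},\qquad
\tilde k=\frac x\chi-h,\qquad k=\frac y\chi-\tilde h .
\]
Equations \eqref{eq:fp}, \eqref{eq:R} and \eqref{eq:f2} give
$\|x\|^2=\|y\|^2=q$ and $(\tilde k,z)=(k,\tilde z)=0$. Hence $\|k\|=\|h\|=f$ and
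$\|\tilde k\|=\|\tilde h\|=\tilde f$. Also $ry-b=\rho y-k$, and \eqref{eq:D}
reads $D_{\rm RS}=\sigma^2+\alpha\,(y,ry-2b)$.

Now index two solutions by $1$ and $2$, with the same $(r,b)$. Give $z_1,z_2$ a
real correlation $t\in[-1,1]$. By Cauchy--Schwarz, we can give
$\tilde z_1,\tilde z_2$ a real correlation, continuous in $t$, such that
$(\tilde h_1,\tilde h_2)=(\tilde k_1,\tilde k_2)$. The continuous map
$t\mapsto(k_1,k_2)/(f_1f_2)$ sends $[-1,1]$ into itself, so it has a fixed
point. At this point $(h_1,h_2)=(k_1,k_2)$. Moreover,
$(h_i,\tilde k_j)=(\tilde h_i,k_j)=0$ for all $i,j$, because each Gaussian of a
pair is a real multiple of the other plus independent centered noise.

The families $(h_1,h_2,\tilde k_1,\tilde k_2)$ and
$(k_1,k_2,\tilde h_1,\tilde h_2)$ therefore have the same inner products. The
resulting real-linear isometry maps $x_i$ to $y_i$, and it maps
$s_i=\rho_ix_i-h_i$ to $ry_i-b$. Since $-s_i-\lambda x_i$ is an outer normal of
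the convex set $\X$ at $x_i$,
\[
0\le\E\big[r|y_1-y_2|^2\big]=(x_1-x_2,s_1-s_2)\le-\lambda\|x_1-x_2\|^2 .
\]
Hence $\|y_1-y_2\|=\|x_1-x_2\|=0$, and the two solutions have the same $q$ and
$D_{\rm RS}$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{SBM} M.~A. Sedaghat, A.~Bereyhi, and R.~R. M\"uller, ``Least square
error precoders for massive MIMO with signal constraints: Fundamental limits,''
arXiv:1612.07902, 2016.
\bibitem{GLSE} A.~Bereyhi, M.~A. Sedaghat, R.~R. M\"uller, and G.~Fischer,
``GLSE precoders for massive MIMO systems: Analysis and applications,''
arXiv:1808.01880, 2018.
\bibitem{GM} A.~Guionnet and M.~Ma\"ida, ``A Fourier view on the R-transform and
related asymptotics of spherical integrals,'' \emph{J. Funct. Anal.}, vol.~222,
2005.
\bibitem{MGM} R.~R. M\"uller, D.~Guo, and A.~L. Moustakas, ``Vector precoding
for wireless MIMO systems: A replica analysis,'' arXiv:0706.1169, 2007.
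\bibitem{ZMMM} B.~Zaidel, R.~R. M\"uller, A.~L. Moustakas, and R.~de~Miguel,
``Vector precoding for Gaussian MIMO broadcast channels: Impact of replica
symmetry breaking,'' arXiv:1001.3790, 2010.
\bibitem{Ma} X.~Ma \emph{et al.}, ``Sharp analysis of RLS-based digital precoder
with limited PAPR in massive MIMO,'' arXiv:2205.12077, 2022.
\bibitem{GAK} C.~Gerbelot, A.~Abbara, and F.~Krzakala, ``Asymptotic errors for
convex penalized linear regression beyond Gaussian matrices,''
arXiv:2002.04372, 2020.
\bibitem{LS} Y.~Li and P.~Sur, ``Spectrum-aware debiasing: A modern inference
framework with applications to principal components regression,''
arXiv:2309.07810, 2023.
\bibitem{TYR} B.~Tan, A.~Yang, and C.~Rush, ``Spectral dependence of convex
regularization: Fundamental limits under right-rotationally invariant designs,''
arXiv:2608.07432, 2026.
\bibitem{FW} Z.~Fan and Y.~Wu, ``The replica-symmetric free energy for Ising
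spin glasses with orthogonally invariant couplings,'' arXiv:2105.02797, 2021.
\bibitem{FMWW} Z.~Fan, T.~Misiakiewicz, L.~Wang, and G.~G. Wen, ``Dynamical
mean-field limit and replica-symmetric free energy for the
orthogonally-invariant SK model,'' arXiv:2607.10102, 2026.
\bibitem{OAI} OpenAI, ``All-temperature pressure for orthogonally invariant
Ising spin glasses,'' preprint, github.com/openai/math, 2026.
\bibitem{OW1} M.~Opper and O.~Winther, ``Adaptive and self-averaging
Thouless--Anderson--Palmer mean-field theory for probabilistic modeling,''
\emph{Phys. Rev. E}, vol.~64, 056131, 2001.
\bibitem{OW2} M.~Opper and O.~Winther, ``Expectation consistent approximate
inference,'' \emph{J. Mach. Learn. Res.}, vol.~6, 2005.
\bibitem{DS} P.~Diaconis and M.~Shahshahani, ``The subgroup algorithm for
generating uniform random variables,'' \emph{Probab. Eng. Inform. Sci.}, vol.~1,
1987.
\bibitem{DF} P.~Diaconis and D.~Freedman, ``Asymptotics of graphical projection
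pursuit,'' \emph{Ann. Statist.}, vol.~12, 1984.
\bibitem{Tal} M.~Talagrand, \emph{Mean Field Models for Spin Glasses}, vol.~I.
Springer, 2011.
\bibitem{WT} T.~L.~H. Wee and S.~Tatikonda, ``Local independence in mean-field
spin glasses,'' arXiv:2212.14851.
\bibitem{MRS} E.~Mordecki, A.~A. Rahman, and M.~S\'aenz, ``A contiguity approach
to replica symmetric marginals,'' arXiv:2608.12309, 2026.
\bibitem{ST} M.~Shcherbina and B.~Tirozzi, ``Rigorous solution of the Gardner
problem,'' \emph{Commun. Math. Phys.}, vol.~234, 2003.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for
log concave functions, and with an application to the diffusion equation,''
\emph{J. Funct. Anal.}, vol.~22, 1976.
\bibitem{MM} E.~Meckes and M.~Meckes, ``Spectral measures of powers of random
matrices,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.
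\end{thebibliography}
\end{document}
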